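# Shallow max-out networks for convex PWQ functions: polynomially many channels can force almost linear width

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **A convex piecewise quadratic (PWQ) function of one variable with $s$ segments is the output of a max-out network with two hidden neurons of $s$ channels each. Two neurons also suffice for several variables if the number of channels is unrestricted. We ask how wide a single hidden layer must be if its neurons are to stay small. We construct differentiable, strongly convex PWQ functions with at most $s$ segments, in a dimension that grows with $s$, for which every exact representation with $w$ neurons of $p$ channels satisfies $w(\log 2p)^3\ge s^{1-o(1)}$. The functions are optimal value functions of input-constrained linear MPC, and the bound holds for every twice continuously differentiable augmentation of the input. For polynomially many channels, dimension $O(\log s)$ is enough to force width $s^{1-\varepsilon}$. Conversely, $2(s-1)$ neurons with at most $s^2/2$ quadratic channels suffice for every continuous PWQ function on a polytope. With polynomially many channels and unrestricted dimension, the optimal worst-case width is therefore $s^{1+o(1)}$.**

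## I. Introduction

The optimal value function (OVF) of linear model predictive control (MPC) is convex and piecewise quadratic (PWQ) on a polyhedral partition [1]. When such a function is to be learned by a neural network (NN), it is natural to choose a topology that can describe it exactly. This design rule is only useful if the resulting network is small.

For scalar arguments, Teichrib and Schulze Darup [2] found a very small topology. With the input $(x,x^2)$, one hidden layer of two max-out neurons with $s$ channels each represents every convex PWQ function with $s$ segments on a bounded interval. They conjectured that two neurons suffice in every dimension, and they later extended the underlying decomposition to continuous PWQ functions of several variables [3]. Related representability results are known for splines of higher degree [4], [5].

A neuron count says little, however, while the number of channels is unrestricted. If two small neurons are not enough, one might hope that $\sqrt s$ of them are, or a number polynomial in the dimension. One might also hope to save neurons through a richer input. The earlier work known to us does not address these possibilities. For piecewise affine (PWA) functions, it concerns the number of channels at unrestricted width [6], [7] or at width two [8]. Counting regions [9] does not help either, because a single neuron with $s$ channels can already have $s$ regions.

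We show that all these hopes fail for one hidden layer once the dimension may grow with $s$. There are OVFs with at most $s$ segments whose exact representation requires $s^{1-o(1)}$ neurons, even if each neuron has $2^{s^{o(1)}}$ channels and each channel is an arbitrary $C^2$ function. For any fixed $\varepsilon>0$ and any fixed polynomial bound on the channels, $s^{1-\varepsilon}$ neurons can be needed in dimension $O(\log s)$. We also give a construction with $2(s-1)$ neurons and at most $s^2/2$ channels, so the exponent is optimal. Throughout, $s$ counts quadratic segments of the function, as in [2], and not critical regions of an optimizer.

Section II fixes the notation and recalls the lifting technique. Section III contains the hard functions, the lower bound, and the matching construction. Section IV illustrates the ingredients, and Section V lists open questions.

## II. Preliminaries and background

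Let $\mathcal X\subset\mathbb R^n$ be a full-dimensional convex polytope. A function $\varphi:\mathcal X\to\mathbb R$ is *PWQ with $s$ segments* if $\mathcal X$ is the union of full-dimensional convex polytopes $\mathcal R^{(1)},\dots,\mathcal R^{(s)}$ with pairwise disjoint interiors, and $\varphi$ agrees on each $\mathcal R^{(i)}$ with a polynomial $\varphi_i$ of degree at most two. Such a function is continuous. Logarithms are to base two, and $\mathbf 1$ is the all-ones vector.

### A. Max-out networks with augmented inputs

A max-out-NN [10] with one hidden layer, *width* $w$, and $p$ *channels* per neuron computes

$$\Phi(x)=c_0+\sum_{j=1}^w c_j\,g_j(x),\qquad g_j(x)=\max_{1\le i\le p}f_{ji}(x),\tag{1}$$

where each channel $f_{ji}$ is an affine function of an augmented input $\xi(x)$. All weights are arbitrary real numbers.

The *quadratic input* consists of all monomials of degrees one and two. A *smooth input* is any map $\xi$, with any finite number of entries, that is $C^2$ near the origin. It may depend on the function to be represented. This includes polynomial features of every degree and the output of any preceding network with $C^2$ activations.

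### B. Lifting by convex PWA functions

The idea of [2], [3] is to add a convex PWA function so that the sum becomes a maximum of quadratics. We use the following form of it and include a proof for completeness.

**Lemma 1.** *Let $H=\max_{i\le p}H_i$ with affine $H_i$. Suppose that $F:\mathcal X\to\mathbb R$ agrees with a polynomial $F_i$ of degree at most two on each nonempty cell $\mathcal C_i=\{x\in\mathcal X: H(x)=H_i(x)\}$. Then, for all sufficiently large $\gamma$,*

$$F+\gamma H=\max_{i:\,\mathcal C_i\ne\emptyset}\{F_i+\gamma H_i\}\quad\text{on }\mathcal X.$$

*Proof.* Finitely many closed convex cells cover $\mathcal X$, so $F$ is Lipschitz. Since $F_i-F$ vanishes on $\mathcal C_i$, it is at most a constant times the distance to $\mathcal C_i$. By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For $x\in\mathcal X$, this violation is $H(x)-H_i(x)$. Hence $F_i-F\le\gamma(H-H_i)$ on $\mathcal X$ for large $\gamma$, with equality on $\mathcal C_i$. ∎

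## III. The width of tailored max-out-NN

We will probe the network close to the origin, at points whose coordinates have very different magnitudes. There, a neuron compares its channels lexicographically, so it inspects the coordinates in an order that we can prescribe. Each step that inspects something new halves the expected number of competing channels. Our target function depends on coordinates that are found by following chains of pointers. We choose the order so that a neuron meets these pointers backwards, and only twice.

Several classical ideas enter. Lexicographic expansions of maxima appear in Nesterov's work on nonsmooth derivatives [12]. Pointer chasing in the wrong order is a standard hard problem in communication complexity [13], [14]. Lemma 6 uses an encoding in the style of Razborov's proof of the switching lemma [15]. The final cancellation is the one that bounds polynomial degree by decision tree depth [16].

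### A. A family of value functions

We first need a differentiable switch. For $\theta\in\mathbb R$ and $\zeta\in\mathbb R^d$, let

$$J(u,u_0)=\|u\|^2+2u^\top(\zeta-\theta\mathbf 1)+(\mathbf 1^\top u+u_0-\theta)^2,$$

$$G_1=\min_{u\ge0}J(u,0),\qquad G_2=\min_{u\ge0,\ u_0\ge0}J(u,u_0),\qquad \psi(\theta,\zeta)=G_1-G_2 .$$

**Lemma 2.** *The function $\psi$ has the following properties.*

1. *It is $C^1$ and agrees with a quadratic form on each of at most $2^{2d+1}$ polyhedral cones, which cover $\mathbb R^{1+d}$ and have disjoint interiors.*
2. *If $\zeta_i\le0$ for some $i$, then $\psi(\theta,\zeta)=0$.*
3. *If $0\le2\theta\le\min_i\zeta_i$, then $\psi(\theta,\zeta)=\theta^2$.*

*Proof.* Both $G_1$ and $G_2$ have the form

$$\theta^2+\min_{u\in\mathbb R^m,\ u\ge0}\,(u^\top Eu+2u^\top b),\tag{2}$$

where $m=d$ or $m=d+1$, the matrix $E$ is positive definite, and $b$ is a surjective linear function of $(\theta,\zeta)$. Up to a quadratic form, (2) is the squared distance from $-E^{-1/2}b$ to the simplicial cone $E^{1/2}\mathbb R^m_{\ge0}$. This squared distance is $C^1$. It is a quadratic form on each of the $2^m$ cones obtained by adding a face to its normal cone, and these cones tile $\mathbb R^m$. Pulling back both tilings and intersecting them gives the first claim.

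Let $\zeta_i\le0$ and suppose that the minimizer for $G_2$ has $u_0>0$. Stationarity in $u_0$ gives $\mathbf 1^\top u+u_0=\theta$. The condition $\partial J/\partial u_i\ge0$ then gives $u_i\ge\theta-\zeta_i\ge\theta$, a contradiction. Thus $u_0=0$ and $G_1=G_2$.

In the third case, $J\ge0$ on the feasible set and $J(0,\theta)=0$, so $G_2=0$. Moreover,

$$J(u,0)=\|u\|^2+(\mathbf 1^\top u)^2+2u^\top(\zeta-2\theta\mathbf 1)+\theta^2$$

is minimal at $u=0$, so $G_1=\theta^2$. ∎

Now fix integers $k\ge2$, $D\ge3$, and $r\ge1$. Take $r$ disjoint complete $k$-ary trees with roots at depth $0$ and leaves at depth $D$. The state $x$ consists of the following *blocks*:

- a scalar $x_0$;
- a vector $v_\nu\in\mathbb R^2$ for each inner node $\nu$;
- a scalar $y_\lambda$ for each leaf $\lambda$.

Its dimension is $n=1+rk^D+2r(k^D-1)/(k-1)\le3rk^D$.

Cut the plane by $k$ lines through the origin into $2k$ congruent closed sectors $\pm\mathcal S_1,\dots,\pm\mathcal S_k$. Each sector is the set where two independent linear forms are nonnegative. We think of $v_\nu\in\pm\mathcal S_a$ as a pointer from $\nu$ to its $a$-th child.

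A *route* $\pi$ consists of one root-to-leaf path in each tree and a sign for each inner node on these paths. Its cone $\mathcal K_\pi\subset\mathbb R^n$ is defined by requiring $v_\nu\in\pm\mathcal S_a$, with the given sign, whenever a path passes from $\nu$ to its $a$-th child. The $(2k)^{Dr}$ cones cover $\mathbb R^n$ and have disjoint interiors.

Let $L_\pi x\in\mathbb R^d$, with $d=(2D+1)r$, list the $2Dr$ forms defining $\mathcal K_\pi$ and the $r$ leaf variables at the ends of the paths. For a constant $M$, define

$$\varphi(x)=M\|x\|^2+\sum_\pi\psi(x_0,L_\pi x).\tag{3}$$

This function is positively homogeneous of degree two.

**Lemma 3.** *For sufficiently large $M$, the function (3) is $C^1$, strongly convex, and PWQ on $[-1,1]^n$ with at most $(64k)^{Dr}$ segments. It is the OVF*

$$\varphi(x)=\min_{u\ge0}\ \|x^+\|^2+x^\top Qx+u^\top Ru\quad\text{s.t.}\quad x^+=Ax+Bu\tag{4}$$

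*of a linear MPC problem with horizon one and positive definite $Q$ and $R$.*

*Proof.* In the interior of $\mathcal K_\pi$, every other route has a nonpositive sector form. By Lemma 2 and continuity, only the summand for $\pi$ can be nonzero on $\mathcal K_\pi$. The map $x\mapsto(x_0,L_\pi x)$ is surjective, so this summand divides $\mathcal K_\pi$ into at most $2^{2d+1}$ cones with disjoint interiors. We intersect with the cube and discard lower-dimensional cells. As $D\ge3$, this leaves at most

$$(2k)^{Dr}2^{2d+1}=(32k)^{Dr}2^{2r+1}\le(64k)^{Dr}$$

segments. Differentiability follows from Lemma 2.

Lagrange duality gives

$$-\min_{u\ge0}(u^\top Eu+2u^\top b)=\min_{\mu\ge0}(b-\mu)^\top E^{-1}(b-\mu).$$

Thus $-G_2$, like $G_1$, is a quadratic form plus the value of a strictly convex quadratic program over an orthant. Stacking the variables of all summands yields

$$\varphi(x)=x^\top(MI+Q_0)x+\min_{u\ge0}(u^\top E_0u+2u^\top F_0x),$$

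where $E_0\succ0$, and $Q_0,E_0,F_0$ do not depend on $M$. Choose $\eta>0$ with $R:=E_0-\eta^2F_0F_0^\top\succ0$, and put

$$A=\eta^{-1}I,\qquad B=\eta F_0^\top,\qquad Q=(M-\eta^{-2})I+Q_0.$$

This gives (4), and $Q\succ0$ for large $M$. Finally, $\varphi(x)-x^\top Qx$ is a partial minimum of a jointly convex function, so $\varphi$ is strongly convex. ∎

### B. What a single neuron can detect

Fix such an $M$ and a network (1) with smooth input that satisfies

$$\Phi(x)-\varphi(x)=o(\|x\|^2)\quad\text{as }x\to0.\tag{5}$$

Every exact representation satisfies (5).

*Types.* A *type* $\tau$ is a multiset of at most two blocks, written as a product. Its degree is its size. The second-order Taylor polynomial of a channel $f$ at the origin splits as $\sum_\tau f^\tau$, where $f^\tau$ collects the monomials whose factors come from the blocks of $\tau$. For example, $f^{y_\lambda v_\nu}(x)=y_\lambda\,b^\top v_\nu$ for some $b\in\mathbb R^2$.

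Assign to the blocks exponents $\omega$ that are linearly independent over $\mathbb Q$ and satisfy

$$\omega(x_0)=K>4D+1,\qquad \omega(y_\lambda)\in(0,1),\qquad \omega(v_\nu)\in(K-2h-2,\,K-2h-1),$$

where $h$ is the depth of $\nu$. Let $\omega(\tau)$ be the sum of the exponents in $\tau$. Order the types by degree, and within each degree by increasing $\omega(\tau)$. They then appear in the groups

$$1;\qquad y_\lambda;\quad v_\nu;\quad x_0;\qquad y_\lambda y_{\lambda'};\quad y_\lambda v_\nu;\quad y_\lambda x_0;\qquad\text{all others}.\tag{6}$$

Indeed, the exponents of the last four groups lie in $(0,2)$, $(K-2h-2,K-2h)$, $(K,K+1)$, and $(2K-4D,2K]$, respectively. Three features of this order matter:

- Within each of the groups $v_\nu$ and $y_\lambda v_\nu$, the depth of $\nu$ is nonincreasing.
- No type in the last group contains a leaf variable.
- The very last type is $x_0^2$.

*Test points.* If two channels differ in a type $v_\nu$ or $y_\lambda v_\nu$, the difference is $b^\top v_\nu$ or $y_\lambda b^\top v_\nu$ with $b\ne0$. For each $a$, choose $e_a$ in the interior of $\mathcal S_a$ such that $b^\top e_a\ne0$ for all these finitely many vectors $b$. Let $\Omega$ be the set of states $z$ with

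$$x_0=1,\qquad y_\lambda\in\{\pm1\},\qquad v_\nu\in\{\pm e_1,\dots,\pm e_k\}.$$

Probabilities refer to the uniform distribution on $\Omega$. Following the pointers of $z$ from the roots gives $r$ *selected paths*, which end in $r$ *selected leaves*. Put $\chi(z)=1$ if $y_\lambda=1$ at all selected leaves, and $\chi(z)=0$ otherwise.

*Elimination.* Given a neuron $g_j$ and $z\in\Omega$, start with all $p$ channels and go through the types in the order (6). At type $\tau$, keep those survivors $f$ for which $f^\tau(z)$ is largest. The final survivors share their coefficient of $x_0^2$, which we denote by $\kappa_j(z)$.

**Lemma 4.** *For every $z\in\Omega$,*

$$\sum_{j=1}^wc_j\kappa_j(z)=M+\chi(z).\tag{7}$$

*Proof.* For $\delta>0$, obtain $z_\delta$ from $z$ by multiplying each block by $\delta^{\omega}$, with $\omega$ the exponent of that block. For fixed $\delta$ and $t\downarrow0$, every channel satisfies

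$$f(tz_\delta)=\sum_\tau t^{\deg\tau}\delta^{\omega(\tau)}f^\tau(z)+o(t^2).$$

Let $f_j$ be a final survivor of $g_j$ and let $f$ be another channel of $g_j$. The first nonzero difference $f_j^\tau(z)-f^\tau(z)$, if there is one, is positive. For all small $\delta$, the second-order Taylor polynomial of $t\mapsto(f_j-f)(tz_\delta)$ is therefore zero or has a positive lowest nonzero coefficient. Hence $g_j(tz_\delta)=f_j(tz_\delta)+o(t^2)$. Comparing the coefficients of $t^2$ in (5) gives

$$\varphi(z_\delta)=\sum_{j=1}^wc_j\sum_{\deg\tau=2}\delta^{\omega(\tau)}f_j^\tau(z)\tag{8}$$

for all small $\delta$.

The point $z_\delta$ lies in the cone of the route $\pi$ determined by $z$. If $\chi(z)=0$, then $L_\pi z_\delta$ has a negative entry. If $\chi(z)=1$, each entry is a positive multiple of some $\delta^\omega$ with $\omega<K$, and so exceeds $2\delta^K$ for small $\delta$. In both cases, Lemma 2 gives

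$$\varphi(z_\delta)=M\|z_\delta\|^2+\chi(z)\delta^{2K}.$$

Powers of $\delta$ with distinct exponents are linearly independent. Comparing the coefficients of $\delta^{2K}$ in (8) proves (7). ∎

We now regard $z$ as hidden and carry out the elimination for one neuron on all groups of (6) *except the last*, reading blocks only when needed. At type $\tau$, there are three cases:

- If all survivors have the same polynomial $f^\tau$, nothing happens.
- Otherwise, if $\tau=y_\lambda^2$, we eliminate without reading, since $y_\lambda^2=1$.
- In all remaining cases, we read the blocks of $\tau$ that are still unknown, in a fixed order, and then eliminate. The block $x_0=1$ is known from the start.

We call this deterministic procedure the *run* of the neuron on $z$. It reads each block at most once. The features of (6) imply:

**(P1)** Changing leaf variables that the run has not read changes neither the run nor $\kappa_j(z)$.

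**(P2)** Inner nodes are read in two *sweeps*, belonging to the groups $v_\nu$ and $y_\lambda v_\nu$. Within a sweep, their depths are nonincreasing.

**Lemma 5.** *For every $m\ge0$, the run reads more than $2m$ blocks with probability at most $p\,2^{-m}$.*

*Proof.* Condition on the history of the run before a type $\tau$. This determines the set $\mathcal A$ of survivors and whether the next step reads a block. The unread blocks remain independent and uniform.

Suppose that the step reads a block. Then $\tau$ is not a square, so negating this block negates every $f^\tau(z)$. The polynomials $f^\tau$ with $f\in\mathcal A$ are not all equal. By the choice of $\Omega$, neither are their values at $z$. The new survivors for the two signs of the block are thus the maximizers and the minimizers of one nonconstant list, and these sets are disjoint. The expected number of new survivors is therefore at most $|\mathcal A|/2$.

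Let $T$ count the steps so far that have read a block. We have shown that the expectation of $2^T|\mathcal A|$ never increases. It starts at $p$, and $\mathcal A$ is never empty, so $\mathbb E\,2^T\le p$ at the end. A step reads at most two blocks, and Markov's inequality completes the proof. ∎

Let $\mathcal E_j\subset\Omega$ be the event that the run of $g_j$ reads all $r$ selected leaves, and put

$$\Lambda=1+D\log k+\frac{\log p}{r}.$$

**Lemma 6.** *For every $j$, we have $\Pr[\mathcal E_j]\le(8\Lambda^3k^{2-D})^r$.*

*Proof.* Let $m=\lceil\log(pk^{Dr})\rceil$ and $q=2m$. Then $3r\le q\le2\Lambda r$. By Lemma 5, the run reads more than $q$ blocks with probability at most $k^{-Dr}$.

A uniform $z\in\Omega$ can be generated as follows. Draw a uniform $z^0\in\Omega$ and, independently, a uniform tuple $\boldsymbol\lambda$ of one leaf per tree. Redirect the pointers on the paths to $\boldsymbol\lambda$ so that these leaves become selected, keeping all signs and all other blocks. The result is uniform because every $z$ arises from exactly $k^{Dr}$ pairs $(z^0,\boldsymbol\lambda)$.

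Fix $z^0$. Call $\boldsymbol\lambda$ *found* if all its leaves are among the first $q$ blocks read on the resulting $z$. For a found tuple, go through these readings in order and *mark* a reading if it concerns

- a selected leaf, or
- an inner node on a selected path that is not an ancestor of a previously marked inner node.

Once an inner node has been marked, (P2) shows that all nodes of the same selected path read later in that sweep are its ancestors. So at most one inner node is marked per tree and sweep. In total, there are between $r$ and $3r$ marks. Encode $\boldsymbol\lambda$ by the set of marked positions in $\{1,\dots,q\}$ and by the pointers of the marked inner nodes, padded to a word in $\{1,\dots,k\}^{2r}$.

Given $z^0$, this code allows us to replay the first $q$ readings. Leaf values and signs are those of $z^0$. The pointer of a marked inner node is the next letter of the word. An ancestor of a previously marked inner node points towards that node. Every other inner node that is read lies off the selected paths and has the pointer given by $z^0$. The marked leaves of the replay form $\boldsymbol\lambda$, so the encoding is injective.

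Hence at most $k^{2r}\sum_{i=1}^{3r}\binom qi$ of the $k^{Dr}$ tuples are found. Averaging over $z^0$ and adding the probability of a long run, we obtain

$$\Pr[\mathcal E_j]\le k^{(2-D)r}\sum_{i=0}^{3r}\binom qi\le k^{(2-D)r}\Big(\frac{\mathrm e\,q}{3r}\Big)^{3r}\le k^{(2-D)r}(2\Lambda)^{3r}.\qquad∎$$

### C. The lower bound

It remains to show that the neurons cannot share the work by each reading only some of the selected leaves.

**Theorem 7.** *Let $k\ge2$, $D\ge3$, and $r\ge1$. Let $\varphi$ be the OVF of Lemma 3, which has at most $(64k)^{Dr}$ segments in dimension at most $3rk^D$. Every network (1) with smooth input that represents $\varphi$ exactly, or merely satisfies (5), has width*

$$w\ \ge\ \left(\frac{k^{D-2}}{16\,\big(1+D\log k+\frac1r\log p\big)^3}\right)^{r}.\tag{9}$$

*Proof.* The selected leaves depend only on the inner nodes. We can therefore partition $\Omega$ into classes of $2^r$ points that differ only in the values of the selected leaves. For such a class $\mathcal Z$, with selected leaves $\lambda_1,\dots,\lambda_r$, and a function $F$ on $\Omega$, put

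$$\Delta F=\sum_{z\in\mathcal Z}y_{\lambda_1}\cdots y_{\lambda_r}F(z).$$

Then $\Delta(M+\chi)=1$. By (7), some neuron has $\Delta\kappa_j\ne0$.

Suppose that $\mathcal Z$ does not meet $\mathcal E_j$. For $z\in\mathcal Z$, negate $y_{\lambda_i}$ for the smallest $i$ such that the run of $g_j$ does not read $\lambda_i$. By (P1), this map is an involution of $\mathcal Z$ that preserves $\kappa_j$. It reverses the sign of $y_{\lambda_1}\cdots y_{\lambda_r}$, so $\Delta\kappa_j=0$, a contradiction.

Thus every class meets some $\mathcal E_j$. With Lemma 6,

$$2^{-r}\le\sum_{j=1}^w\Pr[\mathcal E_j]\le w\,(8\Lambda^3k^{2-D})^r,$$

which is (9). ∎

One large tree gives the strongest bound in terms of $s$. Many small trees keep the dimension low.

**Corollary 8.** *The following hold for exact representations (1) with smooth input.*

*(a) For every sufficiently large $s$, there is a $C^1$, strongly convex OVF of the form (4) on a cube of dimension $n\le s$, with at most $s$ segments, that requires*

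$$w\,(\log 2p)^3\ \ge\ s\cdot2^{-13\sqrt{\log s}}.$$

*(b) Let $0<\varepsilon<1$ and $c\ge1$. For infinitely many $s$, there is such an OVF with at most $s$ segments in dimension $n=O_{\varepsilon,c}(\log s)$ for which $p\le s^c$ implies $w\ge s^{1-\varepsilon}$.*

*Proof.* (a) Let $\sigma=\log s\ge49$. Take $r=1$, $D=\lfloor\sqrt\sigma\rfloor$, and $k=\lfloor s^{1/D}/64\rfloor\ge2$. Then $(64k)^D\le s$ and $3k^D\le s$. Since $k\ge s^{1/D}/128$,

$$k^{D-2}\ge s\cdot2^{-2\sigma/D-7D}\ge s\cdot2^{-10\sqrt\sigma}.$$

Moreover, $\Lambda\le(1+\sigma)\log2p$ and $16(1+\sigma)^3\le2^{3\sqrt\sigma}$. The claim follows from (9).

(b) Take $D=\lceil4/\varepsilon\rceil$ and $s=(64k)^{Dr}$. Then $D-2\ge(1-\varepsilon/2)D$. If $p\le s^c$, then $\Lambda\le1+(1+c)D\log(64k)$. We can thus fix $k$, depending only on $\varepsilon$ and $c$, such that

$$\frac{k^{D-2}}{16\Lambda^3}\ge(64k)^{(1-\varepsilon)D}.$$

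Now (9) gives $w\ge s^{1-\varepsilon}$ for every $r$, and $n\le3rk^D=O_{\varepsilon,c}(\log s)$. ∎

In particular, on the functions in (a), every width $w\le s^{1-\varepsilon}$ requires at least $2^{s^{\varepsilon/3-o(1)}}$ channels.

**Remark 1.** The assumption on the input cannot be weakened from $C^2$ to a Lipschitz gradient. The function $\varphi$ itself has a Lipschitz gradient and could then serve as an input.

**Remark 2.** Our count of segments uses cancellations between $G_1$ and $G_2$. These occur in the OVF but not in the optimizer of (4), which may have far more critical regions. We claim no bound in terms of that number.

### D. A matching construction

Linear width is achievable in every dimension. We telescope $\varphi$ along rays, which gives one term per region, and lift each term separately.

**Theorem 9.** *Every PWQ function with $s\ge2$ segments on a convex polytope, whether convex or not, is represented exactly by a network (1) with quadratic input, $w=2(s-1)$, and $p\le s^2/2$. The subtracted neurons can be chosen PWA.*

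*Proof.* For $i\ne j$, choose nonconstant affine functions $\ell_{ij}=-\ell_{ji}$ with $\ell_{ij}\ge0$ on $\mathcal R^{(i)}$. Then

$$\mathcal R^{(i)}=\{x\in\mathcal X:\ell_{ij}(x)\ge0\text{ for all }j\ne i\},$$

because interior points of the right-hand side belong to no other region. Move the origin to an interior point of $\mathcal R^{(1)}$ at which no $\ell_{ij}$ vanishes.

For $x\in\mathcal X$ and $t\ge1$, we have $x/t\in\mathcal X$. Consider the intervals $I_i(x)=\{t\ge1:x/t\in\mathcal R^{(i)}\}$ and the linear functions $t_{ij}(x)=1-\ell_{ij}(x)/\ell_{ij}(0)$. The condition $\ell_{ij}(x/t)\ge0$ reads $t\ge t_{ij}(x)$ if $\ell_{ij}(0)>0$, and $t\le t_{ij}(x)$ otherwise. The intervals cover $[1,\infty)$, and two of them share at most one point. The interval $I_1(x)$ is unbounded. For $i\ge2$, we have $\ell_{i1}(0)<0$, and $I_i(x)$ is the possibly empty interval $[\alpha_i(x),\beta_i(x)]$ with

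$$\alpha_i=\max\big(\{1\}\cup\{t_{ij}:\ell_{ij}(0)>0\}\big),\qquad \beta_i=\min\{t_{ij}:\ell_{ij}(0)<0\}.$$

The function $\Theta(x,t)=t^2(\varphi-\varphi_1)(x/t)$ vanishes for $t\in I_1(x)$. For $t\in I_i(x)$, it equals $\Theta_i(x,t)=t^2(\varphi_i-\varphi_1)(x/t)$, which is a quadratic form in $(x,t)$. Summing its decrements over the intervals gives

$$\varphi(x)-\varphi_1(x)=\Theta(x,1)=\sum_{i=2}^sF^{(i)}(x),$$

where

$$F^{(i)}(x)=\begin{cases}\Theta_i(x,\alpha_i(x))-\Theta_i(x,\beta_i(x))&\text{if }\alpha_i(x)\le\beta_i(x),\\0&\text{if }\alpha_i(x)\ge\beta_i(x).\end{cases}$$

If $\alpha_i$ has $m$ terms, then $\beta_i$ has $s-m$ terms. Hence

$$H^{(i)}=\max\{\alpha_i-\beta_i,\ 2(\alpha_i-\beta_i)\}$$

is the maximum of the $2m(s-m)\le s^2/2$ affine functions $\rho(\alpha-\beta)$, where $\alpha$ is a term of $\alpha_i$, $\beta$ is a term of $\beta_i$, and $\rho\in\{1,2\}$.

Wherever $\rho(\alpha-\beta)$ attains this maximum, we have $\alpha=\alpha_i$ and $\beta=\beta_i$. There, also $\alpha_i\le\beta_i$ if $\rho=1$, and $\alpha_i\ge\beta_i$ if $\rho=2$. So $F^{(i)}$ is a polynomial of degree at most two on each cell of $H^{(i)}$. By Lemma 1,

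$$F^{(i)}=(F^{(i)}+\gamma H^{(i)})-\gamma H^{(i)}$$

is a difference of two neurons with at most $s^2/2$ channels each. Adding $\varphi_1$ to all channels of one of the added neurons completes the network. ∎

Corollary 8(a) and Theorem 9 together determine the exponent of the optimal width.

**Corollary 10.** *Fix $c\ge2$. For $s\ge2$, let $W(s)$ be the least width with which networks (1) with at most $s^c$ channels represent all convex PWQ functions with at most $s$ segments, in all dimensions. Both for the quadratic input and for arbitrary smooth inputs,*

$$s\cdot2^{-O(\sqrt{\log s})}\le W(s)\le2(s-1).$$

## IV. Examples

### A. The scalar switch

For $d=1$ and $\theta>0$, solving the two programs that define $\psi$ gives

$$\psi(\theta,\zeta)=\begin{cases}0&\text{if }\zeta\le0,\\ \tfrac12\zeta^2&\text{if }0\le\zeta\le\theta,\\ \theta^2-\tfrac12(2\theta-\zeta)^2&\text{if }\theta\le\zeta\le2\theta,\\ \theta^2&\text{if }2\theta\le\zeta,\end{cases}$$

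while $\psi=0$ for $\theta\le0$. This is a smoothed step of height $\theta^2$. However small $\theta>0$ is, the sign of a much larger $\zeta$ decides the coefficient of $\theta^2$. Lemma 4 extracts exactly this information from the network.

### B. A neuron that follows two pointers

The factor $k^2$ in Lemma 6 reflects a real ability of small neurons. Consider one tree of depth two with root block $v$, child blocks $v_a$, and leaf variables $y_{aa'}$. Let $\pm b_a$ be the unit bisector of $\pm\mathcal S_a$, and fix one leaf variable $y_*$. Take the $8k^2$ quadratic channels

$$\pm b_a^\top v\ \pm\ y_*\,b_{a'}^\top v_a\ \pm\ x_0\,y_{aa'},\qquad 1\le a,a'\le k,$$

with independent signs. The first sweep reads $v$ and fixes $a$. The second sweep reads $y_*$ and $v_a$ and fixes $a'$. The group $y_\lambda x_0$ then reads $y_{aa'}$, unless it is already known. This neuron always finds the selected leaf with at most four readings. The order (6) offers no third sweep, which is why our trees have depth at least three.

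## V. Conclusions and outlook

The topology of [2] combines constant width with few channels. We have shown that, in growing dimension, these two properties are far from compatible. With polynomially many channels, exact representation by one hidden layer needs $s^{1-o(1)}$ neurons in the worst case, and $2(s-1)$ neurons suffice. The lower bound holds for differentiable, strongly convex OVFs of linear MPC and for every $C^2$ input.

The result is asymptotic, and its constants are too large to give guidance for small problems. It also says nothing about approximation to a fixed uniform error. Three questions remain open here: whether the factor $2^{O(\sqrt{\log s})}$ can be removed, what the trade-off between width and channels is in fixed dimension, and how many neurons additional hidden layers can save.
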